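# Dimension-Free Measurement Counts for Information Bottleneck Projection Design in Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**—Wang et al. design a measurement matrix by maximizing $I(X;\tilde Y)-\beta I(Y;\tilde Y)$, where $X$ is a class label, $Y$ is a signal and $\tilde Y$ is its noisy projection. For Gaussian noise and an energy constraint, their main theorem gives fixed-point equations that leave the number of measurements implicit. We make this number explicit. For $L$ classes, $0<\beta<1$ and any signal with finite second moment,
$$O_\epsilon\big(\min\{(\log L/\beta)^{3/2},\ \log L/\beta^2\}\big)$$
measurements come within $\epsilon\log L$ of the optimum, whatever the signal dimension and noise covariance. If the energy budget may be exceeded by a fixed fraction, the order falls to $\log L/\beta$. For $\beta\le1/4$ and fixed $\epsilon\le1/4$, both orders are optimal in the worst case, even among matrices tailored to the source. The tolerance is necessary: for every $\beta\in(0,1)$, exact optimizers can have arbitrarily large rank.

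**Index Terms**—Information-theoretic metric, information bottleneck, projection design, number of measurements, compressive sensing

## 1 Introduction

The cost of a compressive sensor, or of a set of linear features, depends on how many projections it takes. Mutual information has been used to choose these projections for signal recovery [2] and for classification [3]. Wang et al. [1] combined the two criteria into an information-theoretic metric (ITM) with a weight $\beta$. For $\beta>0$, the ITM is a linear version of the information bottleneck (IB) [4].

Their main result [1, Theorem 3] concerns Gaussian noise, an energy constraint and an arbitrary source. It aligns the optimal matrix with the noise eigenvectors and with the eigenvectors of a combination of estimation-error matrices, and it assigns power by a water-filling rule. They conclude that $\beta$ governs the number of measurements. However, the error matrices depend on the unknown optimizer, and the only explicit count in the theorem is that no measurement is taken when $\beta>1$.

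Explicit counts are known in other settings. The rank transitions of the jointly Gaussian IB were computed in [5], and [6] rederives the associated rank bound from sufficiency. Reboredo et al. [7] bound the number of measurements for classifying Gaussian classes as the noise vanishes. Hirche and Winter [8] bound the alphabet of a nearly optimal IB representation, but their encoders need not be linear. For arbitrary priors, Jalal et al. [9] relate Euclidean recovery from Gaussian measurements to an approximate covering number. We know of no earlier source-independent count for the ITM with $0<\beta<1$.

This paper supplies such a count. Let $K=\log L/\beta$, and allow the energy budget to grow by a factor $1+\kappa$, where $0\le\kappa\le1$. For a fixed tolerance $\epsilon\log L$, we show that a number of measurements of order
$$\frac{K}{\max\{\kappa,\ \beta,\ K^{-1/2}\}}$$
suffices for every source with finite second moment. The resulting matrix still has the aligned form of [1]. When $\beta\le1/4$ and $\epsilon\le1/4$, we prove a lower bound of the same order, uniformly in $\beta$, $L$ and $\kappa$. For two classes and the original budget, the worst-case count is therefore of order $\beta^{-3/2}$.

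Section 2 states the problem and the known facts that we use. Section 3 describes a randomized procedure for reducing the rank of a design. Section 4 contains the main theorems and their interpretation, and Section 5 concludes. All proofs are in the Appendix.

## 2 Framework for Designed Measurements

### 2.1 Problem Statement

The label $X$ takes $L\ge2$ values, and the signal $Y\in\mathbb R^n$ satisfies $\mathbb E\|Y\|^2<\infty$. Their joint law, which we call the *source*, is otherwise arbitrary. For $\Phi\in\mathbb R^{m\times n}$ with $m\le n$, the measurement $\tilde Y$ is $\Phi Y$ plus independent $\mathcal N(0,\Sigma)$ noise. The covariance $\Sigma$ has eigenvalues $0<\sigma_1^2\le\dots\le\sigma_m^2$ and orthonormal eigenvectors $u_1,\dots,u_m$. Logarithms are natural, and $W$ denotes independent standard Gaussian noise.

The metric of [1] is
$$\mathcal{ITM}(\Phi,\beta)=I(X;\tilde Y)-\beta I(Y;\tilde Y).$$
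Let $V$ be its maximum subject to $\mathrm{tr}(\Phi\Phi^T)\le m$. We compare $V$ with
$$V_{r,\kappa}=\max\{\mathcal{ITM}(\Phi,\beta):\ \mathrm{rank}\,\Phi\le r,\ \ \mathrm{tr}(\Phi\Phi^T)\le(1+\kappa)m\}.$$
Throughout, $0<\beta<1$, $0\le\kappa\le1$, and
$$K=\frac{\log L}{\beta},\qquad \Delta=\max\{\kappa,\beta,K^{-1/2}\}.\tag{1}$$

### 2.2 Mutual Information Metrics

For a positive semidefinite matrix $Q$, put
$$\mathcal I(Q)=I(Y;Q^{1/2}Y+W),\qquad \mathcal J(Q)=I(X;Q^{1/2}Y+W).$$
By sufficiency, $\mathcal{ITM}(\Phi,\beta)=\mathcal J(Q)-\beta\mathcal I(Q)$ with $Q=\Phi^T\Sigma^{-1}\Phi$. We use three known facts, each valid under the second-moment assumption.

**(F1)** The function $\mathcal I$ is nondecreasing and concave on the positive semidefinite cone, with $\mathcal I(0)=0$. See [10], where the concavity is credited to Lamarca.

**(F2)** Every random vector $Z$ satisfies $\mathbb E\|Z-\mathbb E[Z|Z+W]\|^2\le2I(Z;Z+W)$. This follows from the I-MMSE formula [11], since the minimum mean-square error decreases with the signal-to-noise ratio.

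**(F3)** The gradient is $\nabla_\Phi\mathcal{ITM}=\Sigma^{-1}\Phi(\tilde E-\beta E)$, where $E=\mathbb E\,\mathrm{Cov}(Y|\tilde Y)$ and $\tilde E=E-\mathbb E\,\mathrm{Cov}(Y|\tilde Y,X)$. See [1, Theorem 1] and [12].

We also need the cheapest matrix that realizes a given $Q$ (compare [13]). Write $Q=\sum_{i\le m}q_iv_iv_i^T$, with $q_1\ge\dots\ge q_m\ge0$ and orthonormal $v_i$, and define
$$\Phi_Q=\sum_{i\le m}\sigma_i\sqrt{q_i}\,u_iv_i^T,\qquad e(Q)=\sum_{i\le m}\sigma_i^2q_i.$$
Then $\Phi_Q$ realizes $Q$ with energy $e(Q)$. If an $m\times m$ positive semidefinite matrix $T$ has eigenvalues $q_1,\dots,q_m$, the trace rearrangement inequality gives
$$e(Q)\le\mathrm{tr}(\Sigma'T)\quad\text{for every symmetric }\Sigma'\text{ with the spectrum of }\Sigma.\tag{2}$$
Taking $T=\Sigma^{-1/2}\Phi\Phi^T\Sigma^{-1/2}$ shows that no $\Phi$ realizes $Q$ with less energy.

If $Q$ has rank $r$, the outputs of $\Phi_Q$ along $u_{r+1},\dots,u_m$ are independent noise and can be discarded. Thus the rank is the number of measurements.

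### 2.3 Connection to the Information Bottleneck

The zero matrix has ITM equal to zero. Any design that does at least as well satisfies $\beta\mathcal I(Q)\le\mathcal J(Q)\le\log L$, so
$$\mathcal I(Q)\le K.\tag{3}$$
This alone does not bound the rank, because $K$ nats can be spread over any number of weak measurements. The next section shows how to merge them.

## 3 Reducing the Number of Measurements

### 3.1 Simulating a Design From a Sketch

A slightly amplified Gaussian sketch of a design can approximately reproduce the full measurement. The comparison is a prior-averaged form of Le Cam's deficiency [14].

**Theorem 1.** *Let $A\in\mathbb R^{m\times n}$ satisfy $\mathcal I(A^TA)\le K$, and let $0<\delta\le1$. Let $G\in\mathbb R^{2k\times m}$ have independent standard Gaussian entries, independent of the source, and put*
$$B=\Big(G,\ \sqrt{\tfrac{1+\delta}{2k}}\,GAY+W\Big).$$
*There is a randomized function $\hat Y$ of $B$ such that the laws of $(X,Y,\hat Y)$ and $(X,Y,AY+W)$ differ in total variation by at most*
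$$\tau=2\Big(\sqrt{\frac{10K}{k}}+\frac{40K}{k\delta}+e^{-k\delta^2/32}\Big).\tag{4}$$

The sketch is of Johnson–Lindenstrauss type [15], but the bound involves no count of points and no norm of $Y$. The proof borrows three ideas: Gaussian conditioning of a back-projection, as in the analysis of message passing [16]; estimation by a posterior sample [9]; and the monotonicity of information increments [17]. We combine them by splitting the observation into two halves, each of which centers the other.

### 3.2 Randomized Design

Given a feasible $\Phi$, an integer $k$ and small parameters $\delta,\theta\ge0$, proceed as follows.

1) Diagonalize $Q=\Phi^T\Sigma^{-1}\Phi=\sum_{i\le m} q_iv_iv_i^T$, with the $q_i$ nonincreasing. Let $A$ have rows $\sqrt{(1-\theta)q_i}\,v_i^T$.
2) Draw $G$ as in Theorem 1, and form $Q_G=\frac{1+\delta}{2k}A^TG^TGA$.
3) Return $\Phi_{Q_G}$ if $e(Q_G)\le(1+\kappa)m$. Otherwise, return the zero matrix.

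The output is always within the enlarged budget and has rank at most $2k$. The procedure does not use the source distribution.

## 4 Theoretical Analysis

The main result adds an explicit rank bound and a global performance guarantee to the solution structure of [1, Theorem 3].

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $0<\beta<1$, $0\le\kappa\le1$ and $0<\epsilon\le1$, and let $r$ be an integer with*
$$r\ \ge\ C\,\frac{\log^3(e/\epsilon)}{\epsilon^2}\cdot\frac K\Delta.\tag{5}$$
*For all $m\le n$, every positive definite $\Sigma$ and every $L$-class source with finite second moment,*
$$V_{r,\kappa}\ \ge\ V-\epsilon\log L.\tag{6}$$
*The value $V_{r,\kappa}$ is attained by a matrix $\sum_{i\le\min(r,m)}\sqrt{\lambda_i}\,u_iv_i^T$, where the $v_i$ are orthonormal and the ratios $\lambda_i/\sigma_i^2$ are nonincreasing. For some $\eta\ge0$, this matrix satisfies*
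$$(\tilde E-\beta E)v_i=\eta\sigma_i^2v_i\qquad\text{whenever }\lambda_i>0.\tag{7}$$

Equation (7) is the water-level condition of [1], applied to the rank-constrained problem. The new content is (5) and (6). The next theorem shows that the factor $K/\Delta$ cannot be improved.

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. For every $L\ge2$, $0<\beta\le1/4$ and $0\le\kappa\le1$, there is a source with equiprobable classes such that, with $m=n$ and $\Sigma=I$,*
$$V_{r,\kappa}<V-\tfrac14\log L\qquad\text{for all } r\le cK/\Delta.$$
*The source may have finite support, or be a mixture of nondegenerate Gaussians.*

Finally, the tolerance in (6) cannot be removed.

**Theorem 4.** *For every $\beta\in(0,1)$ there is $c_\beta>0$ with the following property. For each $r\ge1$, there is a finitely supported two-class source such that, with $m=n=64r+1$ and $\Sigma=I$,*
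$$V_{r,0}\le V-\frac{c_\beta}{r\log(r+1)}.$$
*In particular, every exact maximizer for this source has rank greater than $r$.*

### 4.1 Discussion

Fix $\epsilon\le1/4$ and let $\beta\le1/4$. By Theorems 2 and 3, the least $r$ for which (6) holds for all sources is $\Theta_\epsilon(K/\Delta)$. There are three regimes.

| Dominant term of $\Delta$ | Worst-case number of measurements |
|---|---|
| $K^{-1/2}$, as for $\kappa=0$ and $\log L\le1/\beta$ | $\Theta_\epsilon\big((\log L/\beta)^{3/2}\big)$ |
| $\beta$, as for $\kappa=0$ and $\log L\ge1/\beta$ | $\Theta_\epsilon\big(\log L/\beta^2\big)$ |
| $\kappa$, as for fixed $\kappa>0$ and small $\beta$ | $\Theta_\epsilon\big(\log L/(\kappa\beta)\big)$ |

The following intuition explains the table. Moving $K$ nats from many weak modes into $r\gg K$ modes, at equal energy, loses about $K^2/r$ nats of capacity. This loss can be absorbed by the extra energy, which is worth about $\kappa K$ nats. It can also be absorbed by the tolerance, of order $\log L=\beta K$, or by the fluctuation of the received information, of order $\sqrt K$. Equating $K^2/r$ with the largest of the three gives $r=K/\Delta$.

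Theorem 4 qualifies the interpretation of $\beta$ in [1]. For $\beta\in(0,1)$, the number of active modes in the exact solution is not bounded by any function of $\beta$ and $L$. What $\beta$ bounds is the number of modes needed to come close to the optimum.

We have not determined the sharp dependence on $\epsilon$. For two classes, fixed $\beta$ and $\kappa=0$, Theorems 2 and 4 place it between $\epsilon^{-1}$ and $\epsilon^{-2}$, up to logarithms. Our results do not cover $\beta\le0$, Poisson measurements or the orthonormality constraint of [1]. The procedure of Section 3.2 compresses a given design; it does not find the global optimum.

## 5 Conclusions

For Gaussian noise, an energy constraint and $0<\beta<1$, near-optimal ITM designs need a number of measurements that is bounded independently of the source and its dimension. For $\beta\le1/4$ and a fixed small tolerance, we have found the worst-case order jointly in the bottleneck weight, the number of classes and the energy slack. No such bound holds for exact optimizers.

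## Appendix: Proofs of Theorems

We write TV for total variation distance and use three elementary bounds:
$$\mathrm{TV}\big(\mathcal N(a,I),\mathcal N(a',I)\big)\le\frac{\|a-a'\|}{\sqrt{2\pi}},\qquad \mathrm{TV}\big(\mathcal N(0,1-v),\mathcal N(0,1)\big)\le v,\tag{8}$$
$$\mathbb P(\chi_k^2/k>1+x)\le e^{-kx^2/8}.\tag{9}$$
Here $0\le v<1$ and $0\le x\le1$. The second bound in (8) holds because the density ratio is at most $(1-v)^{-1/2}$. Inequality (9) is a Chernoff bound. By Jensen's inequality for the moment generating function, it also holds for convex combinations of $\chi_k^2/k$ variables.

Put $\omega(t)=4t\log(e/t)$, which is increasing on $(0,1]$. The first lemma is a standard continuity estimate.

**Lemma 1.** *If $(X,U)$ and $(X,U')$ have laws within total variation $t$, where $0<t\le1/2$, then $|I(X;U)-I(X;U')|\le\omega(t)\log L$.*

**Proof.** Let $q(x|u)=(1-t)\mathbb P(X=x|U=u)+t/L$, so that $0\le-\log q\le\log(L/t)$. Then
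$$H(X|U')\le\mathbb E[-\log q(X|U')]\le H(X|U)-\log(1-t)+t\log(L/t).$$
The last two terms total at most $t(2+\log(L/t))\le\omega(t)\log L$. Exchanging $U$ and $U'$ completes the proof. □

**Lemma 2.** *Let $\mathcal I(Q)\le K$ and $0<\theta\le1/2$. Then $\mathcal J(Q)-\mathcal J((1-\theta)Q)$ is at most $\theta K$. If $2\theta\sqrt K\le1/2$, it is also at most $\omega(2\theta\sqrt K)\log L$.*

**Proof.** The function $\mathcal I(Q)-\mathcal J(Q)=I(Y;Q^{1/2}Y+W|X)$ is nondecreasing in $Q$. Hence, by (F1),
$$\mathcal J(Q)-\mathcal J((1-\theta)Q)\le\mathcal I(Q)-\mathcal I((1-\theta)Q)\le\theta K.$$

For the second bound, let $Z=Q^{1/2}Y/\sqrt2$ and $O_j=Z+W_j$ for $j=1,2$. The pair $(O_1,O_2)$ realizes $Q$. The pair $(\sqrt{1-2\theta}\,Z+W_1,\,O_2)$ realizes $(1-\theta)Q$.

Let $\hat Z=\mathbb E[Z|O_2]$, and add $(1-\sqrt{1-2\theta})\hat Z$ to the first component of the second pair. That component becomes
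$$Z+W_1-(1-\sqrt{1-2\theta})(Z-\hat Z).$$
By (8) and (F2), the modified pair, jointly with $X$, is within
$$2\theta\,\mathbb E\|Z-\hat Z\|/\sqrt{2\pi}\le2\theta\sqrt K$$
of $(X,O_1,O_2)$. Now apply Lemma 1. □

**Proof of Theorem 1.** Put $Z=AY/\sqrt2$ and $s=(1+\delta)/k$. Let $O_j=Z+W_j$ for $j=1,2$. Then $(O_1+O_2)/\sqrt2$ has the same law as $AY+W$, jointly with $(X,Y)$.

Split $B$ into two halves $B_j=(G_j,\sqrt s\,G_jZ+w_j)$, each with $k$ rows. We take $O_1,O_2,B_1,B_2$ to be conditionally independent given $(X,Y)$.

*Step 1: one half at a fixed signal.* Fix $D\in\mathbb R^m$ and set $\mu=s\|D\|^2$. From $G_1$ and $z=\sqrt s\,G_1D+w_1$, form
$$\rho=\frac{\|z\|^2}{k^2s},\qquad \hat O=\frac{G_1^Tz}{k\sqrt s}+\sqrt{(1-\rho)_+}\;W.$$
This construction does not require knowledge of $D$.

The entries $z_a$ are independent $\mathcal N(0,1+\mu)$ variables. Given $z$, the rows of $G_1$ are independent, and row $a$ has law
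$$\mathcal N\Big(\frac{\sqrt s\,z_a}{1+\mu}D,\ \ I-\frac{sDD^T}{1+\mu}\Big).$$
Let $\xi=\|z\|^2/(k(1+\mu))$. Then $\xi\sim\chi_k^2/k$ and $\rho=\xi(1+\mu)/(1+\delta)$. On the event $\rho\le1$,
$$\hat O\,|\,z\ \sim\ \mathcal N\Big(\xi D,\ \ I-\frac{\rho sDD^T}{1+\mu}\Big).$$
By (8), this law is within $\mu+|\xi-1|\,\|D\|/\sqrt{2\pi}$ of $\mathcal N(D,I)$. Since $\mathbb E|\xi-1|\le\sqrt{2/k}$, the second term has expectation at most $\sqrt\mu$.

If $\mu\le\delta/4$, then $\rho>1$ forces $\xi>1+\delta/2$. By (9), this has probability at most $e^{-k\delta^2/32}$. Writing $\bar\mu=\min(\mu,1)$, we obtain
$$\mathrm{TV}\big(\mathrm{Law}(\hat O),\mathcal N(D,I)\big)\le\sqrt{\bar\mu}+\frac{4\bar\mu}{\delta}+e^{-k\delta^2/32}.\tag{10}$$
If $\mu>\delta/4$, the right side is at least one. Thus (10) holds for every $D$.

*Step 2: two centers.* We construct a center $\hat Z$ from $O_2$ alone, and another from $B_1$ alone, each satisfying
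$$\mathbb E\min\{1,\ s\|Z-\hat Z\|^2\}\le10K/k.\tag{11}$$
From $O_2$, take $\hat Z=\mathbb E[Z|O_2]$. By (F2), the left side of (11) is at most $2sK\le4K/k$.

From $B_1$, draw $\hat Z$ from the posterior of $Z$. Write $B_1=(b_1,\dots,b_k)$, where $b_a=(g_a,\sqrt s\,g_a^TZ+w_a)$, and let $b_{k+1}$ be one more such observation. By (F1) and Jensen's inequality,
$$I(Z;B_1)=\mathbb E\,\mathcal I\big(\tfrac s2A^TG_1^TG_1A\big)\le\mathcal I\big(\tfrac{1+\delta}2A^TA\big)\le K.$$
The $b_a$ are conditionally i.i.d. given $Z$, so the increments $I(Z;b_{a+1}|b_1,\dots,b_a)$ are nonincreasing. Therefore $I(Z;b_{k+1}|B_1)\le K/k$.

Let $p_Z$ be the density of $b_{k+1}$ given $Z$, and let $\bar p$ be its density given $B_1$. Given $B_1$, the vectors $Z$ and $\hat Z$ are i.i.d. Since relative entropy dominates squared Hellinger distance,
$$\mathbb E\big\|\sqrt{p_Z}-\sqrt{p_{\hat Z}}\big\|_2^2\le2\,\mathbb E\big\|\sqrt{p_Z}-\sqrt{\bar p}\big\|_2^2\le2I(Z;b_{k+1}|B_1)\le\frac{2K}k.$$
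On the other hand, averaging over the standard Gaussian row $g$ gives
$$\int\sqrt{p_Zp_{\hat Z}}=\mathbb E_g\,e^{-s(g^T(Z-\hat Z))^2/8}=\big(1+s\|Z-\hat Z\|^2/4\big)^{-1/2}.$$
The inequality $1-(1+x/4)^{-1/2}\ge\min(x,1)/10$ for $x\ge0$ now yields (11).

*Step 3: two exchanges.* Start from $(B_1,B_2)$, and draw the center $\hat Z$ from $B_1$. Subtract $\sqrt s\,G_2\hat Z$ from the measurements in $B_2$, apply Step 1, and add $\hat Z$ to the result. Call the outcome $\hat O_2$.

Conditionally on $(X,Y,B_1,\hat Z)$, the vector $D=Z-\hat Z$ is fixed, and $(G_2,w_2)$ retains its law. Thus (10), (11) and Jensen's inequality show that $(X,Y,B_1,\hat O_2)$ is within $\tau/2$ of $(X,Y,B_1,O_2)$.

In the same way, centering $B_1$ by $\mathbb E[Z|O_2]$ defines a randomized map from $(B_1,O_2)$ to a pair $(\hat O_1,O_2)$. Jointly with $(X,Y)$, this pair is within $\tau/2$ of $(O_1,O_2)$.

Compose the two maps, and let $\hat Y$ be the sum of the resulting components divided by $\sqrt2$. Total variation does not increase under a randomized map, so the total error is at most $\tau$. □

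**Proof of Theorem 2.** Let $\Phi$ be feasible with $\mathcal{ITM}(\Phi,\beta)\ge0$, and put $Q=\Phi^T\Sigma^{-1}\Phi$. Then $\mathcal I(Q)\le K$ by (3), and $e(Q)\le m$ by (2). We show that the procedure of Section 3.2 loses at most $\epsilon\log L$ in expectation. Applying this to a maximizer proves (6).

*Parameters.* Choose $t$ with $\omega(t)=\epsilon/5$. Then $t\le\epsilon/20$ and $1/t=O(\epsilon^{-1}\log(e/\epsilon))$. Set
$$k=\lfloor r/2\rfloor,\qquad\delta=\frac{t\Delta}6,\qquad\theta=\begin{cases}0,&\Delta=\kappa,\\3\delta,&\text{otherwise.}\end{cases}$$
Since $\Delta\le5/4$, we have $\delta\le t/4$.

By (5), $k\ge C't^{-2}\log(1/t)K/\Delta$, where $C'$ can be made arbitrarily large by the choice of $C$. Using $K\Delta\ge K\beta\ge\log2$, we get
$$\frac Kk\le\frac{5t^2}{4C'},\qquad\frac K{k\delta}\le\frac{6t}{C'},\qquad k\delta^2\ge\frac{C'\log2}{36}\log\frac1t.$$
For a sufficiently large absolute $C$, it follows that $\tau\le t$ in (4).

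*Information about the label.* We first claim that
$$\mathcal J((1-\theta)Q)\ge\mathcal J(Q)-\tfrac\epsilon5\log L.$$
This is trivial if $\theta=0$. Otherwise, either $\Delta=\beta$ and $\theta K=\frac t2\log L$, or $\Delta=K^{-1/2}$ and $2\theta\sqrt K=t$. Lemma 2 proves the claim in both cases.

We have $A^TA=(1-\theta)Q$. Theorem 1, Lemma 1 and data processing therefore give
$$\mathbb E\,\mathcal J(Q_G)=I(X;B)\ge\mathcal J((1-\theta)Q)-\omega(t)\log L\ge\mathcal J(Q)-\tfrac{2\epsilon}5\log L.\tag{12}$$

*Information about the signal.* By (F1),
$$\mathbb E\,\mathcal I(Q_G)\le\mathcal I((1+\delta)Q)\le(1+\delta)\mathcal I(Q).$$
Hence
$$\beta\,\mathbb E\,\mathcal I(Q_G)\le\beta\mathcal I(Q)+\tfrac\epsilon5\log L.\tag{13}$$

*Energy.* Express $Q_G$ in the basis $v_1,\dots,v_m$, and apply (2) with $\Sigma'=\mathrm{diag}(\sigma_i^2)$. Writing $G_{\cdot i}$ for the columns of $G$, we get
$$e(Q_G)\le(1+\delta)(1-\theta)\sum_i\sigma_i^2q_i\frac{\|G_{\cdot i}\|^2}{2k}.$$
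The sum is $e(Q)$ times a convex combination of $\chi^2_{2k}/(2k)$ variables. By (9), outside an event of probability at most $e^{-k\delta^2/4}\le t$,
$$e(Q_G)\le(1+3\delta)(1-\theta)m\le(1+\kappa)m.$$
The last inequality holds because either $\theta=3\delta$, or $\theta=0$ and $3\delta\le\kappa$.

The ITM never exceeds $\log L$. Returning the zero matrix on an event of probability at most $t$ thus costs at most $t\log L$ in expectation. Together with (12) and (13), this bounds the expected loss by $\frac45\epsilon\log L$.

*Structure.* The maximum $V_{r,\kappa}$ is attained, by compactness and (F3). By (2), a maximizer can be replaced by the corresponding $\Phi_Q$, which has the stated form with $\lambda_i=\sigma_i^2q_i$.

Let $r'=\min(r,m)$. The rows $\sqrt{\lambda_i}\,v_i^T$, $i\le r'$, maximize the ITM over all $r'\times n$ matrices within the enlarged budget, under noise covariance $\mathrm{diag}(\sigma_1^2,\dots,\sigma_{r'}^2)$. By (F3), the Karush–Kuhn–Tucker condition for this problem is (7). □

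**Proof of Theorem 3.** Since $V_{r,\kappa}$ is nondecreasing in $r$, it suffices to take $r=\lfloor cK/\Delta\rfloor$.

If $r=0$, take $n=1$ and $Y=RX$, with $X$ uniform on $\{1,\dots,L\}$. For large $R$ we have $V>\frac12\log L$, whereas $V_{0,\kappa}=0$.

Now suppose $r\ge1$. Since $r\le cK^{3/2}$, taking $c$ small forces $K$ to exceed any prescribed absolute constant. We use this freely below. In particular, $\Delta\le1$.

*Two coding bounds.* Consider a channel with independently drawn codewords and information density $\imath$, and let $\gamma>0$.

- With $M$ codewords, the expected decoding error probability is at most $\mathbb P(\imath\le\log M+\gamma)+e^{-\gamma}$. This is Shannon's bound; see [18].
- With $N$ equiprobable codewords, the expected total variation between the output law and the output law under the codeword distribution is at most $\mathbb P(\imath>\log N-\gamma)+\frac12e^{-\gamma/2}$. This is the soft-covering bound, due in this form to Hayashi; see [19].

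For parallel Gaussian channels with Gaussian inputs and signal-to-noise ratios $a_i$,
$$\mathbb E\,\imath=\tfrac12\sum_i\log(1+a_i),\qquad\mathrm{Var}\,\imath=\sum_i\frac{a_i}{1+a_i}\le\sum_ia_i.\tag{14}$$

*The source.* Fix $\alpha\in(0,1/6]$ with $\omega(3\alpha)\le1/9$, and fix $b\ge1$ with $32/b^2\le\alpha/8$. Put
$$S=K+b\sqrt K\le2K,\qquad n=\lceil S^2\rceil,\qquad N=\lfloor e^{K/2}/L\rfloor,\qquad M=LN.$$
Because $\log L\le K/4$, we have $e^{K/2}/2\le M\le e^{K/2}$.

Draw $M$ points $y_{xj}$ independently from $\mathcal N(0,\frac SnI_n)$, for $x\le L$ and $j\le N$. Let $X$ be uniform. Given $X=x$, let $Y$ be a uniformly chosen one of the $N$ points $y_{xj}$.

*The identity matrix succeeds.* For $\Phi=I_n$, equation (14) gives $\mathbb E\,\imath\ge S/2-1/4$ and $\mathrm{Var}\,\imath\le2K$. Take $\gamma=(b\sqrt K-1)/4$. By Chebyshev's inequality, the expected decoding error is at most $32/b^2+e^{-\gamma}\le\alpha/4$.

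With probability at least $3/4$ over the points, the decoding error is therefore at most $\alpha$. On that event, Lemma 1 and $I(Y;\tilde Y)\le\log M$ give
$$V\ge(1-\omega(\alpha))\log L-\beta K/2\ge\big(\tfrac12-\tfrac19\big)\log L.\tag{15}$$

*A fixed low-rank matrix fails.* The noise is white, so it suffices to consider $\Phi\in\mathbb R^{r\times n}$ with $\|\Phi\|_F^2\le(1+\kappa)n$. The signal-to-noise ratios of the resulting channel sum to at most $S_\kappa=(1+\kappa)S$, and
$$K\le S_\kappa\le\min\{4K,\ K(1+3b\Delta)\}.$$
Take $c\le(1+24b)^{-4}$. By convexity in $\Delta\in[0,1]$,
$$1+S_\kappa/r\ge1+\Delta/c\ge(1+24b\Delta)^4.$$
Using $\log(1+x)\le x/\sqrt{1+x}$, we obtain
$$\mathbb E\,\imath\le\frac r2\log\Big(1+\frac{S_\kappa}r\Big)\le\frac K{2(1+24b\Delta)}.$$

Let $h=2\beta+2(b+1)K^{-1/2}$. Then $h\le\min\{3/4,\,6b\Delta\}$, so $(1-h)^{-1}\le1+4h\le1+24b\Delta$. Consequently,
$$\mathbb E\,\imath\le\frac K2(1-h)=\frac K2-\log L-(b+1)\sqrt K\le\log N-b\sqrt K.$$

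Let $F(\Phi)$ be the total variation between the law of $(X,\tilde Y)$ and the product law $P_X\otimes\mathcal N(0,I+\frac Sn\Phi\Phi^T)$. Apply soft covering to each class, with $\gamma=b\sqrt K/2$. This gives
$$\mathbb EF(\Phi)\le16/b^2+\tfrac12e^{-b\sqrt K/4}\le\alpha.$$

*All low-rank matrices fail.* Changing one point changes $F(\Phi)$ by at most $1/M$. McDiarmid's inequality gives
$$\mathbb P(F(\Phi)>2\alpha)\le e^{-2M\alpha^2}.$$
With probability at least $3/4$, the average norm of the points is at most $4\sqrt S$. In that case, (8) shows that $F$ is $2\sqrt S$-Lipschitz in the Frobenius norm.

The feasible ball has an $\alpha/(2\sqrt S)$-net, contained in the ball, of size at most
$$(1+4\sqrt{2nS}/\alpha)^{rn}=\exp(O(K^4\log K)).$$
Since $M\ge e^{K/2}/2$, a union bound shows that $F\le2\alpha$ on the whole net with probability at least $3/4$.

Some choice of points therefore satisfies both (15) and $\sup_\Phi F(\Phi)\le3\alpha$. For this source, Lemma 1 gives $V_{r,\kappa}\le\frac19\log L$. Hence
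$$V-V_{r,\kappa}\ge\tfrac5{18}\log L>\tfrac14\log L.$$

*Gaussian mixtures.* In either construction, replace each atom by a Gaussian with covariance $\nu^2I$. By (8) and Lemma 1, $I(X;\tilde Y)$ changes by $o(1)$ as $\nu\to0$, uniformly over the feasible matrices. Also, $I(Y;\tilde Y)$ is at most the logarithm of the number of atoms plus $\nu^2\|\Phi\|_F^2/2$. The strict inequality thus persists for small $\nu$. □

**Proof of Theorem 4.** Let $X$ be uniform on $\{\pm1\}$, and put $f(x)=I(X;\sqrt x\,X+W)$. This function increases from $0$ to $\log2$. Its second derivative is
$$f''(x)=-\tfrac12\,\mathbb E\big[\mathrm{Var}(X\,|\,\sqrt x\,X+W)^2\big],$$
which is continuous and negative [20]. Set $d=64r$, $n=d+1$ and $a=n/d$.

*A penalty for low rank.* Let $w\in\mathbb R^d$ be, with probability $1/2$, a uniformly chosen coordinate vector $e_i$. Otherwise, let it be uniform among the vectors $(e_i\pm e_j)/\sqrt2$ with $i<j$. Enumerate its possible values as $w_1,\dots,w_{d^2}$.

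For positive semidefinite $P$, put $\Psi(P)=\mathbb Ef(w^TPw)$. We claim that, for an absolute constant $c_0>0$,
$$\mathrm{tr}\,P\le n,\ \ \mathrm{rank}\,P\le r\quad\Longrightarrow\quad\Psi(P)\le f(a)-\frac{c_0}{64r}.\tag{16}$$

Let $\psi(x)=f(a)+f'(a)(x-a)-f(x)$. Since $\mathbb E\,ww^T=I/d$, we have
$$\Psi(P)\le f(a)-\mathbb E\,\psi(w^TPw).$$
For an absolute $c_0>0$, we have $\psi(x)\ge c_0(x-a)^2$ on $[0,4]$. By convexity, $\psi(x)\ge c_0/4$ whenever $x\ge0$ and $|x-a|>1/2$.

Let $\Gamma=\{i:|P_{ii}-a|\le1/2\}$ and $g=|\Gamma|$. If $g\le d/2$, the coordinate vectors alone give $\mathbb E\psi\ge c_0/16$.

Otherwise $g>32r$. The principal submatrix on $\Gamma$ has rank at most $r$ and diagonal entries in $[1/2,2]$. Its squared Frobenius norm is at least its squared trace divided by $r$, so
$$\sum_{i\ne j\in\Gamma}P_{ij}^2\ge\frac{g^2}{4r}-4g\ge\frac{g^2}{8r}\ge\frac{d^2}{32r}.$$
For distinct $i,j\in\Gamma$, the two values $(P_{ii}+P_{jj})/2\pm P_{ij}$ of $w^TPw$ lie in $[0,4]$. The average of $\psi$ at these values is at least $c_0P_{ij}^2$. Hence $\mathbb E\psi\ge c_0/(64r)$, which proves (16).

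*The source.* Let $T$ be independent of $X$. With probability $1-p$, set $T=0$. Otherwise, let $T\in\{1,\dots,d^2\}$ be the index of a draw of $w$. For large $R$, define
$$Y=\begin{cases}(RX,\ 0),&T=0,\\(TR^2,\ Xw_T),&T\ge1.\end{cases}$$
The entropy $H(T)$ is at most the binary entropy of $p$ plus $2p\log d$. We can therefore choose $p=c'_\beta/\log(r+1)$, with $c'_\beta>0$ depending only on $\beta$, so that
$$\beta H(T)+2p\log2\le\tfrac12(1-\beta)\log2.$$
Choose $x_0>0$ with $f(x_0)=\frac14(1-\beta)\log2$. Put
$$V_0=(1-\beta)\big[(1-p)\log2+pf(a)\big]-\beta H(T),$$
so that $V_0\ge\frac12(1-\beta)\log2+p\log2$.

For a feasible $Q=\Phi^T\Phi$, let $q$ be its first diagonal entry, and let $P$ be its lower $d\times d$ block. Then
$$I(X;\tilde Y|T)=(1-p)f(R^2q)+p\Psi(P).$$

If $R^2q\le x_0$, independence of $X$ and $T$ gives
$$\mathcal{ITM}\le I(X;\tilde Y|T)\le f(x_0)+p\log2\le V_0-\tfrac14(1-\beta)\log2.\tag{17}$$

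If $R^2q>x_0$, then $\Phi$ maps support points with different values of $T$ to points at distance at least $\sqrt{x_0}(R-1)-2\sqrt n$. Thus $H(T|\tilde Y)\to0$ as $R\to\infty$, uniformly over these designs. The chain rule gives
$$I(X;\tilde Y)=I(X;\tilde Y|T)-I(X;T|\tilde Y),$$
$$I(Y;\tilde Y)=I(X;\tilde Y|T)+H(T)-H(T|\tilde Y).$$
Therefore, uniformly over these designs,
$$\mathcal{ITM}=(1-\beta)\big[(1-p)f(R^2q)+p\Psi(P)\big]-\beta H(T)+o(1).\tag{18}$$

The feasible matrix $Q=\mathrm{diag}\big(1/R,\ \frac{n-1/R}dI_d\big)$ shows that $V\ge V_0-o(1)$. For matrices of rank at most $r$, equations (16)–(18) give
$$V_{r,0}\le V_0-(1-\beta)\min\Big\{\frac{\log2}4,\ \frac{pc_0}{64r}\Big\}+o(1).$$
Taking $R$ sufficiently large proves the theorem. □
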